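# Mirror Theory without Silent Heads

Claude

*Autonomous unpublished manuscript*

## 1. Mirror Theory and Silent Heads

Mirror Theory (Brody, 2000) and minimalism both posit heads that are not pronounced. So do their formalizations, the mirror theoretic grammars (MTGs) of Kobele (2002) and the minimalist grammars (MGs) of Stabler (1997). The standard proofs that MGs generate every multiple context-free language (Harkema, 2001; Michaelis, 2001b) use silent heads to provide landing sites for movement. These heads are costly for parsers (Torr, 2018), and they are awkward for learners. Kobele, Collier, Taylor and Stabler (2002) learn MTGs from dependency structures with a vertex for every lexical item used, so their learner has to be shown the items that nobody can hear.

Call a grammar *overt* if it has no silent item. We ask whether every grammar can be made overt, and at what cost. We measure cost by the number $k$ of licensee features. This number bounds how many phrases can be in motion at once, and it governs the exponent in parsing time (Fowlie and Koller, 2017). For string languages not containing the empty string $\varepsilon$, and for MGs without head movement, the answers are as follows.

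1. Every multiple context-free language has an overt MTG and an overt MG (Corollary 1).
2. In mirror theory the cost is at most additive. An MTG with $k$ licensees has an overt equivalent with at most $k+4$ (Corollary 1).
3. In minimalism the worst-case cost is a factor of four. An MG with $k$ licensees has an overt equivalent with at most $4k+8$, and for each $k>32$ there is one that needs $4k-130$ (Corollary 2).

The languages behind the lower bound have overt MTGs with $k+2$ licensees, so the two theories come apart once heads must be pronounced. The difference is due to strong heads, which allow a word to be pronounced to the left of a phrase it has attracted. Overt MTGs without strong heads obey the same lower bound as overt MGs (Theorem 3). Equivalence here means weak equivalence: our constructions are effective, but they change the structures assigned to sentences and may greatly enlarge the lexicon.

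The closest earlier results are descendants of Greibach's (1965) normal form. Multiple context-free grammars and their relatives can be lexicalized (Kanazawa and Yoshinaka, 2005; Engelfriet, Maletti and Maneth, 2018). That puts a terminal somewhere in each rule, whereas an overt MG needs one in every component it assembles. Closer to what is needed is the apex normal form for graph grammars of bounded degree (Engelfriet, Heyker and Leih, 1994), from which we expect that Lemma 4 could be obtained without its numerical bounds. We know of no earlier elimination theorem for MGs or MTGs, and of no earlier bound on its cost.

### 1.1. Mirror Theoretic Grammars

We use the grammars of (Kobele et al., 2002). Each node of a tree is *strong* or *weak*, and carries a string and a sequence of features. It has at most one *specifier* (left child) and at most one *complement* (right child). A *morphological word* (MW) is a maximal path of complement branches.

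Suppose the nodes of the root's MW carry the strings $h_1,\dots,h_n$, from the top down, and their specifiers have yields $s_1,\dots,s_n$ (empty where there is no specifier). Let $p$ be the index of the highest strong node, or $n$ if all are weak. The yield of the tree is
$$s_1\cdots s_p\;h_n\cdots h_1\;s_{p+1}\cdots s_n .$$

**Definition 1**
An MTG has a start category $s$ and a finite lexicon of one-node trees. The features of an item are, in order: an optional ${=}b$; an optional $b{=}$ or $+b$; a category $b$; and any number of licensees $-b$. (The names $b$ need not agree.) Each of the following operations deletes the two features that it matches.

1. *cmerge* makes a tree whose root begins with $b$ the complement of a root beginning with ${=}b$.
2. *smerge* makes such a tree the specifier of a root beginning with $b{=}$.
3. *move* applies if the root begins with $+b$, exactly one node begins with $-b$, and that node is outside the root's MW. The subtree at the top of that node's MW becomes the specifier of the root.

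The language consists of the yields of the derivable trees whose only remaining feature is $s$, at the root.

A grammar *has $k$ licensees* if $k$ distinct features $-b$ occur in it. If two nodes ever begin with the same licensee, neither can be checked. So in a successful derivation no tree has more than $k$ non-root nodes with features.

Cut a tree above each MW, other than the root's, that still contains features. We call the resulting parts the *main part* and the *movers*. Write the yield of the main part as a triple $(\lambda,\mu,\rho)$, where $\mu$ is the string of the root's MW and $\lambda,\rho$ are the material on either side. The operations have these effects:

| step | new triple |
|---|---|
| cmerge under a weak head $h$ | $(\lambda,\ \mu h,\ \rho)$ |
| cmerge under a strong head $h$ | $(\varepsilon,\ \mu h,\ \lambda\rho)$ |
| new specifier $x$ whose MW has no features left | $(x\lambda,\ \mu,\ \rho)$ |
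| new specifier $x$ whose MW has features left | $(\lambda,\ \mu,\ \rho)$, with $x$ a mover |

Here $x$ is the yield of the selected main part (for smerge) or of the attracted mover (for move). All other movers are carried along unchanged.

### 1.2. Minimalist Grammars

We present MGs as in (Stabler and Keenan, 2003). An item $x::\phi$ consists of a string and a feature sequence: selectors ${=}b$ and licensors $+b$, then a category, then licensees. An expression consists of a *main chain* and some *movers*, each of which is a string with features.

*Merge* combines expressions with main chains $x:{=}b\,\phi$ and $y:b\,\psi$, keeping the movers of both. If $\psi$ is empty, the new main chain is $xy:\phi$ when the first expression is lexical, and $yx:\phi$ otherwise. If $\psi$ is nonempty, the new main chain is $x:\phi$, and $y:\psi$ becomes a mover.

*Move* applies to a main chain $x:+b\,\phi$ when exactly one mover has the form $y:-b\,\psi$. If $\psi$ is empty, the two are replaced by the main chain $yx:\phi$. Otherwise they become $x:\phi$ and $y:\psi$.

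The sentences are the $x$ such that $x:s$ is derivable with no movers. Again a successful derivation never has more than $k$ movers in an expression.

### 1.3. Derivations

A multiple context-free grammar (MCFG; Seki et al., 1991) has rules
$$A(t_1,\dots,t_d)\leftarrow B_1(\bar x_1),\dots,B_r(\bar x_r).$$
The $t_i$ are strings of letters and variables, in which each variable of the premises occurs exactly once overall. We call $d$ the dimension of $A$. The start symbol $S$ has dimension 1.

**Definition 2**
An MCFG is *elementary* if each rule is of one of three kinds:

1. $A(a)\leftarrow$, where $a$ is a letter or $\varepsilon$;
2. a *listing* rule, whose components are just the variables of its one or two premises, in some order;
3. $A(x_1,\dots,x_ix_{i+1},\dots,x_d)\leftarrow B(x_1,\dots,x_d)$.

Its *width* is the largest dimension of a nonterminal.

Every MCFG has an elementary equivalent. To imitate a rule, list all its variables and letters (and an $\varepsilon$ for each empty component), and then concatenate. The next lemma is the familiar translation of Michaelis (2001a) and Kobele (2002), with the components counted.

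**Lemma 1** An MG with $k$ licensees has an equivalent elementary grammar of width at most $k+2$. An MTG with $k$ licensees has one of width at most $k+4$.

*Proof:* The *state* of an expression records its remaining feature sequences, the chain or part to which each belongs, and which lexical item it is, if any. Only finitely many states respect the bound of $k$ pending licensee sequences. States determine which operations apply and how they rearrange strings, so we may use them as nonterminals.

A lexical string can be built in width 2. The arguments of an MG merge have between them two main chains and at most $k$ movers. We list these and concatenate at most once.

An MTG expression has at most $k+3$ components. For cmerge we list them together with the head $h$, concatenate as in the table, and add an $\varepsilon$ if $h$ is strong. For smerge we first concatenate the triple of the selected tree, which leaves at most $3+1+k$ components to be listed. In both formalisms, move needs no additional components. □

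Both eliminations work by pronouncing letters later in the derivation than the original grammar does, an idea also used by Engelfriet, Maletti and Maneth (2018). We set up the bookkeeping once.

A *frame* for a nonterminal $A$ of dimension $d$ is a $d$-tuple $\sigma$ of strings of letters and holes $\diamond$, with at most one hole in each string. We write $\sigma[\bar t]$ for the result of filling the holes with $\bar t$. Let $A^\sigma$ be a new nonterminal whose dimension is the number of holes. The rule
$$A^\sigma(\bar t')\leftarrow B_1^{\sigma_1}(\bar y_1),\dots,B_r^{\sigma_r}(\bar y_r)$$
is an *instance* of $A(\bar t)\leftarrow B_1(\bar x_1),\dots,B_r(\bar x_r)$ if $\sigma[\bar t']$ is the result of substituting each $\sigma_j[\bar y_j]$ for $\bar x_j$ in $\bar t$.

Given an MCFG $H$ and a number $K$, take all instances of its rules whose frames have at most $K$ letters per component and whose head has a hole. If a premise $B^\sigma$ has no hole, delete that premise when $B$ derives $\sigma$ in $H$ (which is decidable), and discard the rule otherwise. Call the resulting finite grammar $H_K$. Its start symbol is $S^\diamond$.

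**Lemma 2** $L(H_K)\subseteq L(H)$.

*Proof:* By induction on derivations, if $A^\sigma$ derives $\bar w$, then $A$ derives $\sigma[\bar w]$. □

To obtain a normal form, it therefore suffices to show that each sentence can be derived using only the rules of $H_K$ that have the desired shape.

## 2. Eliminating Silent Heads

Throughout this section $H$ is an elementary grammar of width $m$, and $L=L(H)-\{\varepsilon\}$. In a derivation of a sentence $w$, we identify each component with the interval of $w$ that it occupies.

### 2.1. Mirror Theory

We first arrange that every concatenation takes place across a long string of letters. That string will become a single MW.

**Lemma 3** $L$ has an MCFG in which every rule has at most $m$ variables and at most $m$ components, and has the following shape. One component is $xuy$, where $u$ is a nonempty string of letters and each of $x,y$ is a variable or is absent. The other components are single variables. If there are $r>0$ premises, then $|u|\ge r+2$.

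*Proof:* Put $c=m+2$, and take a derivation in $H$ of a sentence $w$ with $|w|\ge c$. Cut $w$ into an odd number of blocks, each of length between $c$ and $3c$, and mark the odd-numbered blocks. The *core* of a component is the least interval containing all the marked blocks that lie wholly inside it. A component containing no marked block has no core.

Give each node the frame obtained by replacing its cores with holes. An interval containing no marked block has at most $9c$ letters, and the core at the root is all of $w$. Dropping the nodes without cores, we obtain a derivation of $w$ in $H_{9c}$.

Leaves have no cores, and listing rules give rise to listing rules. Consider a concatenation $I=I'I''$. The core of $I$, if there is one, is $xuy$, where $x$ and $y$ are the cores of $I'$ and $I''$ when these exist. If both exist, $u$ contains an unmarked block. Otherwise $u$ is empty or contains a marked block. So the instance is either a listing rule or a rule of the required shape with $|u|\ge c$.

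Take all rules of $H_{9c}$ of the latter kind, and close this set under expanding a premise by a listing rule of $H_{9c}$. Expansion preserves the number of variables, which is at most $m$, and every premise has a variable. Hence the closure is finite, and its rules have $r\le m\le|u|-2$.

The only listing steps not yet absorbed are steps $A(x)\leftarrow B(x)$ at the top of a derivation. Give a new start symbol $S'$ a copy of each rule in the closure whose head is reachable from $S^\diamond$ by zero or more such steps. Finally add $S'(w)\leftarrow$ for each $w\in L$ shorter than $c$. This grammar derives all of $L$, and by Lemma 2 nothing else. □

**Theorem 1** If $H$ is elementary of width $m$, then $L(H)-\{\varepsilon\}$ has an MTG with at most $m$ licensees in which every item is strong and is pronounced as exactly one letter.

*Proof:* Start from the grammar of Lemma 3. A *naming* of a nonterminal is an injection from its components to $\{f_1,\dots,f_m\}$. Pairs $(A,\varphi)$ of a nonterminal and a naming will be categories.

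Fix a rule with head $A$ and premises $B_1,\dots,B_r$, and a naming $\varphi$ of $A$. Let the $i$th component be $xuy$, with $u=a_1\cdots a_n$. A variable that is a whole component receives that component's name. Give $x$ and $y$ further names, so that all variables have distinct names. Call this assignment $\psi$. It induces a naming $\psi_j$ of each $B_j$.

We add $n$ strong items, pronounced $a_1,\dots,a_n$, using categories $c_1,\dots,c_{n-1}$ that are private to this rule and naming. The features of $a_j$ are, in order:

1. ${=}c_{j-1}$, if $j>1$;
2. $(B_j,\psi_j){=}$, if $j\le r$; or $+\psi(y)$, if $j=n-1$ and $y$ is present; or $+\psi(x)$, if $j=n$ and $x$ is present;
3. $c_j$, if $j<n$; or $(A,\varphi)\ {-\varphi(i)}$, if $j=n$.

The cases in clause 2 do not overlap, since $n\ge r+2$ whenever there are variables. For each rule of the start symbol, we also add a copy of $a_n$ with category $s$ and no licensee.

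Say that a tree whose root begins with $(A,\varphi)$ *represents* $(w_1,\dots,w_d)$ if it has $d$ parts, the $l$th part has yield $w_l$ and the licensee $-\varphi(l)$ on its top node, and the tree has no other licensees. We claim that every derivable tree whose root begins with $(A,\varphi)$ represents a tuple derived by $A$, and that every such tuple is represented.

Both directions follow by induction from the same computation. The private categories force the root's MW to consist of the items of one rule and naming. The first $r$ of them select trees for the premises. Each selected root still has a licensee, so all the parts of these trees become movers, and their names are distinct. The required moves therefore apply, and they attract $y$ and $x$. The triple passes through
$$(y,\ a_1\cdots a_{n-1},\ \varepsilon),\qquad(\varepsilon,\ u,\ y),\qquad(x,\ u,\ y),$$
with absent variables read as $\varepsilon$. The remaining movers are the other components of the head, correctly named. This proves the claim. The same computation shows that the complete trees of category $s$ have exactly the yields in $L$. □

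The proof also shows that in this grammar no derivable tree has two nodes beginning with the same licensee. We use this in Section 4.

### 2.2. Minimalism

In an MG, a mover lands to the left of the head that attracts it. So every component that a rule assembles from movers needs a letter at its right end. Saving up letters in the original derivation is not enough, since a component may grow leftward indefinitely while its right end stays put. We therefore reorganize the derivation. The balancing argument below is of the kind used for tree partitions of graphs (Ding and Oporowski, 1995; Bodlaender and Engelfriet, 1997).

**Lemma 4** $L$ has an MCFG in which every rule has the form
$$A(\alpha_1a_1,\dots,\alpha_da_d)\leftarrow B_1(\bar x_1),\dots,B_r(\bar x_r),$$
where the $a_i$ are letters, the $\alpha_i$ are strings of variables, $d\le2m$, and there are at most $4m$ variables.

*Proof:* A *piece* of a derivation tree of $H$ is either a subtree or a *context* $t/b$. The latter is the subtree at $t$ with the subtree at a descendant $b$ removed, and it is empty if $b=t$.

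The *segments* of a subtree are its components, and its *type* is its nonterminal. In a context, regard the components of $b$ as variables, and write the components of $t$ in terms of them. The segments are the possibly empty strings of letters before, between and after these variables. Their number is the sum of the dimensions at $t$ and $b$. The type of the context consists of the nonterminals at $t$ and $b$ and the arrangement of the variables. There are finitely many types.

Remove an internal node $v$ from a piece with top $t$. In a context $t/b$, we require $v$ to be on the path from $t$ to $b$. What remains is $t/v$ and one piece for each child $v'$ of $v$. That piece is $v'/b$ if $v'$ is on the path to $b$, and the subtree at $v'$ otherwise.

The old segments are concatenations of the new ones, in a way determined by the types of the new pieces and the rule at $v$. There are at most $4m$ new segments: at most $2m$ for $t/v$, at most $m$ for the children of $v$ together, and at most $m$ for $b$.

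Let $H'$ have the types as nonterminals, and a rule for each such way of assembling a piece. Add the rules $A(a)\leftarrow$ of $H$, and rules giving empty segments to the types of empty contexts. Pieces of matching types can always be assembled, so each type derives exactly the segment tuples of the pieces of that type. In particular $L(H')=L(H)$.

Given a derivation of $w\in L$ in $H$, we build one in $(H')_{5m}$ from the top down. At each stage we have a piece and a set $E$ of its letter positions, those that are pronounced higher up. We maintain three conditions:

- $E$ meets each segment in a suffix;
- some letter of the piece is outside $E$;
- $|E|\le3m$ for a context, and $|E|\le5m$ for a subtree.

The frame is obtained by replacing the part of each segment outside $E$ with a hole, when that part is nonempty. We begin with the whole tree and $E=\emptyset$.

If the piece is a leaf, we use $A^\diamond(a)\leftarrow$. Otherwise form $E'$ by adding to $E$, in each segment not contained in $E$, the last position outside $E$. Then $E'$ is nonempty. Choose $v$ as follows.

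*For a subtree,* $|E'|\le6m$. Let $v$ be the lowest internal node whose subtree contains more than half of $E'$. Each resulting piece is a leaf or contains at most half of $E'$, so it contains at most $3m$ positions of $E'$.

*For a context $t/b$,* $|E'|\le5m$. Let $v$ be the lowest node on the path such that $v/b$ contains more than half of $E'$. Then $v\ne b$. Each of the two resulting contexts contains at most half of $E'$, and the subtree, if there is one, contains at most $5m$ positions of $E'$.

Each new piece inherits its share of $E'$, and pieces with no letter outside $E'$ are dropped. New segments are subintervals of old ones, so the three conditions persist. The process ends because the pieces lose nodes.

In the instance just used, each component of the head consists of variables followed by the one letter of $E'-E$ in that segment. So the rules of $(H')_{5m}$ with the stated form derive all of $L$. They derive no empty string, and Lemma 2 completes the proof. □

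**Theorem 2** If $H$ is elementary of width $m$, then $L(H)-\{\varepsilon\}$ has an MG with at most $4m$ licensees in which every item is pronounced as exactly one letter.

*Proof:* Use the grammar of Lemma 4, with namings into a set of $4m$ names. Fix a rule and a naming $\varphi$ of its head. Number the components so that those with $\alpha_i\ne\varepsilon$ come first. Choose distinct names $\psi(x)$ for the variables, so that the first variable of each nonempty $\alpha_i$ is named $\varphi(i)$. For $\alpha_i=x_1\cdots x_q$, let $F_i$ be the sequence $+\psi(x_q)\cdots+\psi(x_1)$. Add the items
$$a_1::{=}(B_1,\psi_1)\cdots{=}(B_r,\psi_r)\ F_1\ c_1\ {-\varphi(1)},$$
$$a_i::{=}c_{i-1}\ F_i\ c_i\ {-\varphi(i)}\qquad(1<i\le d).$$
Here $c_d=(A,\varphi)$ and the other $c_i$ are private. For each rule of the start symbol, add a copy of its one item with category $s$ and no licensee.

Every selected expression has a licensee left, so it contributes only movers. The $i$th item thus builds exactly the chain $\alpha_ia_i$. No two movers ever share a name. Indeed, a finished component with $\alpha_i\ne\varepsilon$ takes the name of a variable it has consumed, and the other components are built after all variables have been consumed.

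By induction, as in Theorem 1, the chains of the expressions of category $(A,\varphi)$ are exactly the tuples derived by $A$, named according to $\varphi$. The sentences are therefore those of $L$. □

Combining the two theorems with Lemma 1 gives the following.

**Corollary 1** Every multiple context-free language without $\varepsilon$ has an overt MTG and an overt MG. If it has an MTG with $k$ licensees, it has an overt MTG with at most $k+4$. If it has an MG with $k$ licensees, it has an overt MTG with at most $k+2$ and an overt MG with at most $4k+8$.

## 3. The Cost of Elimination

The factor of four in Theorem 2 arises when two contexts, each with two ends, are combined. We now show that an overt MG can be forced to pay this price.

### 3.1. The Languages

There are ten letters, each consisting of a *colour* in $\{1,\dots,5\}$ and a bit. For a string $z$, let $z_c$ be the subsequence of its letters of colour $c$, and let $z^R$ be its reversal. For $n\ge1$ put
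$$\tau(z)=z_1\,z_2\,z_3\,z_4\,z\,z_5\,z\,z_4,\qquad w(z)=(z\,z^R)^n\,\big(\tau(z)\,\tau(z)^R\big)^2,$$
and let $L_n=\{w(z)\mid z\ne\varepsilon\}$.

**Lemma 5** $L_n$ has an MG with $k=n+32$ licensees.

*Proof:* The string $w(z)$ is a product of $k$ factors: $n$ copies of $zz^R$, and 32 strings each of which is $z$, some $z_c$, or the reversal of one of these. Prefixing a letter $a$ to $z$ changes the $i$th factor from $x$ to $l_i(a)\,x\,r_i(a)$, where $l_i(a),r_i(a)\in\{a,\varepsilon\}$.

The items $\varepsilon::o_1\,{-f_1}$ and $\varepsilon::{=}o_{i-1}\,o_i\,{-f_i}$, for $1<i\le k$, create $k$ empty factors. The items
$$r_i(a)::{=}q\ {+f_i}\ p_{a,i},\qquad l_i(a)::{=}p_{a,i}\ q_{a,i}\ {-f_i}$$
update them in turn. Here $q=q_{a,i-1}$ if $i>1$, while for $i=1$ it ranges over $o_k$ and all $q_{b,k}$. The items $\varepsilon::{=}q_{a,k}\,{+f_k}\cdots{+f_1}\,s$ assemble the sentence. □

From here to Theorem 3, suppose for a contradiction that $L_n$ is generated by a grammar $G$ with at most $4n-3$ licensees, where $G$ is an overt MG or an overt MTG without strong items. In the second case $\rho$ is always empty, so the main part behaves as the single string $\lambda\mu$, and we call the parts chains as well.

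Put $P=4n-1$. In a derivation of a sentence, the chains at a node $v$ occupy disjoint nonempty intervals, whose union we call $X_v$. We use two facts.

**(A)** A node has at most $P$ chains, and so do the children of a node taken together. At an internal node, $X_v$ is the disjoint union of the children's sets.

**(B)** If $v'$ is above $v$, each chain of $v$ lies in a chain of $v'$. A mover of $v$ is either itself a chain of $v'$, or lies in one that ends further to the right.

The second half of (B) holds because a mover is unchanged until it lands, and it lands to the left of a nonempty main chain.

### 3.2. Cells

Let $\ell$ be large, and put
$$D=2\big((2P+1)\ell+P\big),\quad N=D^{P+1},\quad h=6PN,\quad M=3h,\quad\Lambda=11M^2.$$
We consider strings $z$ divided into *cells* of $\ell$ letters of one colour. The colours of the cells are
$$Z\;4\;Z\;5\;Z,\qquad\text{where }Z=(1^M2^M3^M)^{\Lambda N}.$$
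We call each of the stretches $1^M$, $2^M$, $3^M$ a *block*. Only the bits of $z$ remain to be chosen, and $|w(z)|$ is bounded by a polynomial in $\ell$.

Each letter and each cell of $z$ has several copies in $w(z)$. A node $v$ *splits* a letter of $z$ if some but not all of its copies are in $X_v$. The next lemma is an interchange argument in the manner of Ogden, Ross and Winklmann (1985).

**Lemma 6** For large $\ell$, there is a choice of bits such that $w(z)$ has a derivation in which every node splits fewer than $\ell/2$ letters.

*Proof:* Otherwise choose, for each $z$, a derivation and a node that splits at least $\ell/2$ letters. The *signature* of this node is its state together with the intervals occupied by its chains. There are $O(|w(z)|^{2P})$ signatures.

Suppose $z$ and $z'$ have the same signature, with set of positions $X$. Exchanging the subderivations gives a sentence $w(z'')$ that agrees with $w(z')$ on $X$ and with $w(z)$ elsewhere. It has the same sequence of colours as $w(z)$. The number of copies of a letter depends only on its colour, so $|z''|=|z|$. As $z''$ is a prefix of $w(z'')$, it has the same colours as $z$.

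A split letter has copies both inside and outside $X$, so $z$, $z''$ and $z'$ all agree on it. Each signature therefore accounts for at most a fraction $2^{-\ell/2}$ of the choices of bits. With only polynomially many signatures, this is impossible for large $\ell$. □

Fix such a derivation, with $\ell$ more than twice the length of every lexical string. A node $v$ *owns* a cell if more than half of the cell's first copy lies in $X_v$. The root owns every cell and the leaves own none. A node owns whatever its children own, and siblings own no cell in common.

A *run* of $v$ is a maximal interval of cells of $z$ owned by $v$. It is *inner* if it contains neither the first nor the last cell. A *boundary* of $v$ is a pair of adjacent cells of which $v$ owns exactly one. Three further facts follow.

**(C)** Every copy of a cell owned by $v$ meets $X_v$, and every copy of an unowned cell meets the complement of $X_v$. At most $2P$ copies of cells meet both.

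The first sentence follows from Lemma 6. A copy that meets both sets contains an endpoint of a chain, which gives the second.

**(D)** A node owns at most $2P$ cells that none of its children owns.

Indeed, the first copy of such a cell contains an endpoint of a chain of a child.

**(E)** A node has at most three boundaries, and so do the children of a node taken together. In particular, there is at most one inner run in either case.

By (C), a node with $j$ boundaries passes between $X_v$ and its complement at least $j$ times within each of the $2n$ initial copies of $z$ and $z^R$. It thus has at least $nj$ chains. Now apply (A), recalling that $P<4n$.

### 3.3. Growth

A *track* is the sequence of cells making up $\tau(z)$, or the sequence making up $\tau(z)^R$. Each track has two disjoint occurrences in $w(z)$. The next lemma says that the owned part of a track cannot grow far to the left, in small steps, while its right end is blocked.

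**Lemma 7** Let $g\ge2P$. Let $v_0,\dots,v_T$ be an ascending sequence of nodes, and let $I_0\subseteq\dots\subseteq I_T$ be possibly empty intervals of a track, all ending just before the same entry $\kappa$. Suppose that

1. $v_T$ does not own $\kappa$;
2. each $v_t$ owns all entries of $I_t$, and at most $g$ entries of $I_T-I_t$;
3. $|I_{t+1}-I_t|\le g$ for each $t<T$.

Then $|I_T-I_0|<3gN$.

*Proof:* Suppose not. Passing to a subsequence and renumbering, we obtain times $0,\dots,N$ with $2g<|I_t-I_{t-1}|\le3g$.

Consider the $i$th occurrence of the track, for $i=1,2$. Among the entries of $I_t-I_{t-1}$, at most $g$ are owned by $v_{t-1}$, and at most $2P\le g$ lie partly inside and partly outside $X_{v_{t-1}}$. By (C), one of the entries lies wholly outside $X_{v_{t-1}}$, and it contains a position
$$q^i_t\in X_{v_t}-X_{v_{t-1}}.$$
Also by (C), $\kappa$ contains a position $b^i$ outside all the $X_{v_t}$, and at most $(2P+1)\ell$ positions between $q^i_t$ and $b^i$ are outside $X_{v_t}$.

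We show by induction on $e\le P+1$ that there are $D^{P+1-e}$ consecutive times, and $e$ distinct intervals that are chains at all of those times. The case $e=0$ is trivial, and the case $e=P+1$ contradicts (A).

Let the times for some $e\le P$ be $a,\dots,a'$, and let $W\ge D$ be their number. For $a<t\le a'$, let $C^i_t$ be the chain of $v_t$ containing $q^i_{a+1}$. It is not one of the $e$ fixed chains, since those lie in $X_{v_a}$. It ends before $b^i$, so $C^1_t\ne C^2_t$.

The last position of $C^i_t$ never decreases with $t$. It is either outside $X_{v_{a+1}}$ or the last position of a chain of $v_{a+1}$, so it takes at most $(2P+1)\ell+P=D/2$ values. The times $a+1,\dots,a'$ thus fall into at most $D-1$ stretches on which both last positions are constant. One stretch has at least $(W-1)/(D-1)\ge W/D$ times.

At the start of that stretch, at least one of the two chains is a mover. By (B), it is a chain throughout the stretch. This gives $e+1$ fixed chains. □

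An inner run might escape Lemma 7 by growing at both ends. The colours prevent this, because the two ends meet them in opposite cyclic orders.

**Lemma 8** Every inner run has fewer than $10M^2$ cells.

*Proof:* Let $J$ be an inner run of $v$ with $|J|\ge10M^2$. Any run of a child of $v$ that meets $J$ lies inside $J$, and so is inner. By (D) and (E), there is exactly one such run, and it omits at most $2P$ cells of $J$. We repeat this step as long as more than $2P$ cells remain. This gives ascending nodes $v_0,\dots,v_T=v$ with runs $J_0\subseteq\dots\subseteq J_T=J$ such that
$$|J_0|\le2P,\qquad|J_{t+1}-J_t|\le2P,$$
and $v_t$ owns no cell of $J-J_t$.

*Step 1.* If the run gains $h$ cells on one side during some period, it gains at least one on the other. Otherwise Lemma 7 would be violated, with $g=2P$, in a copy of $z$ or $z^R$ inside a track, where $\kappa$ is the cell next to the stationary end.

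So both ends advance whenever the run gains $2h$ cells. Since $2h+2P\le M$, each end advances by at least $r$ cells whenever the run gains $rM$.

Let $t^*$ be the first time with $|J_{t^*}-J_0|\ge6M^2$. Then $|J_{t^*}|\le7M^2$. Each end advances by at least $6M$ cells up to $t^*$, and by at least $3M$ afterwards. Any $3M$ consecutive cells include the colours 1, 2 and 3. Hence, for $t\le t^*$, the nearest cell of each of these colours on either side of $J_t$ exists and belongs to $J$.

*Step 2.* Let $t<t'\le t^*$ and $c\in\{1,2,3\}$. If between $t$ and $t'$ the run gains $h$ cells of colour $c$ on one side, it gains a cell of colour $c$ on the other.

Otherwise let $\kappa$ be the nearest cell of colour $c$ on that other side. It lies in $J-J_{t'}$, so $v_{t'}$ does not own it. The cells of colour $c$ in $J_t,\dots,J_{t'}$ then violate Lemma 7, with $g=2P$, in the copy of $z_c$ or $z_c^R$ inside a track.

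*Step 3.* The cells gained on the right up to $t^*$ number at least $6M$, so they include a whole block of colour 1 and the following block of colour 2. Let $t_1$ be the first time at which the run meets the former block, and $t_2$ the first at which it contains $h+2P$ cells of that block. Let $t_3$ be the first time at which it contains $h$ cells of the latter block.

Steps have size at most $2P$, and $M\ge h+4P$. So on the right, the run gains at least $h$ cells of colour 1 between $t_1$ and $t_2$, at least $h$ cells of colour 2 between $t_2$ and $t_3$, and no cell of colour 3 between $t_1$ and $t_3$.

By Step 2, on the left it gains a cell of colour 1 and later, further left, a cell of colour 2. Between these two cells lies a whole block of colour 3, which is therefore gained between $t_1$ and $t_3$. By Step 2 again, a cell of colour 3 is gained on the right in that period. This is a contradiction. □

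**Theorem 3** For each $n\ge1$, the language $L_n$ has an MG with $n+32$ licensees and an overt MTG with at most $n+34$. Every overt MG for $L_n$ has at least $4n-2$ licensees, and so does every overt MTG for $L_n$ without strong items.

*Proof:* The first sentence follows from Lemma 5 and Corollary 1. For the second, it remains to refute the existence of $G$.

Descend from the root of the fixed derivation, always to a child that owns the most cells. Stop at the first node $v$ that owns at most $|Z|$ cells. By (D) it owns more than $|Z|/2-P$, and by (E) it has at most two runs. So it has a run $J$ with
$$|J|>|Z|/4-P/2\ge4\Lambda N.$$
By Lemma 8, $J$ is a prefix or a suffix of the sequence of cells, and it is a proper one.

Consider the two cells of colours 4 and 5. A run of at most $|Z|$ cells cannot contain both, and if it contains either it is inner. By (E), one of the two, say $\kappa$, is not owned by $v$. In $\tau(z)$ some copy of $z$ is immediately followed by $\kappa$, and in $\tau(z)^R$ some copy of $z^R$ is. So whether $J$ is a suffix or a prefix, it appears in a track as an interval ending just before $\kappa$.

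Now follow $J$ downwards. The runs of the children of $v$ that meet $J$ lie inside $J$. At most one of them is inner, and that one has fewer than $10M^2$ cells. By (D), some child has a run that contains the same end of $z$ as $J$ and omits at most $10M^2+2P\le\Lambda$ cells of $J$. We repeat this step as long as more than $\Lambda$ cells remain.

This gives ascending nodes $v_0,\dots,v_T=v$ and runs $J_0\subseteq\dots\subseteq J_T=J$, all containing that end of $z$, with $|J_0|\le\Lambda$ and steps of size at most $\Lambda$. The cells of $J-J_t$ owned by $v_t$ form at most one inner run, so there are at most $\Lambda$ of them. Lemma 7 with $g=\Lambda$ now gives
$$|J|<\Lambda+3\Lambda N\le4\Lambda N,$$
a contradiction. □

Taking $n=k-32$, we obtain the cost of elimination up to an additive constant.

**Corollary 2** Let $f(k)$ be the least number such that every MG with $k$ licensees that does not generate $\varepsilon$ has an equivalent overt MG with at most $f(k)$ licensees. For $k>32$,
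$$4k-130\ \le\ f(k)\ \le\ 4k+8 .$$

## 4. Learning

We return to the setting of Kobele et al. (2002). The *dependency structure* of a sentence's derivation has a vertex for each occurrence of a lexical item, labelled with its string. The vertices are given in surface order, and those that take complements are marked as suffixes. For each pair of features checked, there is an arc from the selecting or attracting item to the other item.

Their learner assumes that the grammar is *rigid*, so that no two items sound alike. For a grammar $G$ built in Theorem 1, let $G^\sharp$ be the rigid grammar obtained by giving homophonous items different subscripts. The learner treats these as unanalysed names.[^1] The algorithm below is the unification method that they adapt from categorial grammar (Buszkowski and Penn, 1990; Kanazawa, 1998). Theorem 1 adds that every multiple context-free language without $\varepsilon$ is within its reach with no silent vertex in the data.

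**Corollary 3** There is a single learner, running in time polynomial in the data seen, with the following property. For every multiple context-free language $L$ without $\varepsilon$, there is an overt MTG $G$ for $L$ such that the learner identifies the set of dependency structures of $G^\sharp$ in the limit (Gold, 1967) from any enumeration of that set.

*Proof:* Take $G$ from Theorem 1. The cmerge arcs are those from a suffix to the vertex just before it. A vertex has at most two incoming arcs. When it has two, the move arc is the one whose source has a directed path to the other's source. All remaining arcs are smerge arcs. So a structure reveals the kinds and the order of the features of each item in it.

The learner makes every observed item strong and gives each of its features a fresh name. It identifies any two names that it has seen checked against each other, and it identifies the category of each observed root with $s$. Call the result $G'$. Names identified in $G'$ are equal in $G^\sharp$, so some renaming $\theta$ maps the lexicon of $G'$ into that of $G^\sharp$.

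Each observed derivation goes through in $G'$, since the required features match and licensees distinct in $G^\sharp$ are distinct in $G'$. Conversely, $\theta$ maps each derivation of $G'$ to a derivation of $G^\sharp$ with the same dependency structure. This follows by induction. The uniqueness condition on move is preserved because no derivable tree of $G^\sharp$ has two nodes beginning with the same licensee.

Thus each hypothesis generates all the structures seen, and only structures of $G^\sharp$. It changes only when a new item or a new identification appears, which happens finitely often. The final hypothesis is therefore correct. □

[^1]: Overt grammars cannot do without homophony: no rigid overt MTG generates $a^+$. Suppose one did. As the language is infinite, some item $a^j$ has a feature sequence other than $s$. Take $j$ least. The sentence $a^j$ cannot be a single item, by rigidity. Nor can it be built from shorter items, since none of them selects anything.
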